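# The Price of a Uniform Cover: A Square Law for Adversarial Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao, Sun, Long and Su (2024) introduced the *uniform covering number* to bound the adversarial Rademacher complexity of deep neural networks (DNNs). A uniform cover is one set of weight matrices that serves as a cover on every dataset. The member that approximates a given matrix may still change with the dataset, whereas an adversary chooses the data after seeing the weights. This paper asks how large an adversarial cover must be, given the size of a uniform cover.

The answer is a square law. If a convex weight class has a uniform cover with $e^{\kappa}$ elements, then it has a spectral-norm cover of four times the radius with $e^{\tilde{\mathcal O}(\kappa^2)}$ elements, whatever its diameter. This bounds the adversarial covering number at any depth and for any bounded attack. The exponent 2 is attained by an $\ell_1$ ball under $\ell_2$ attacks, and without convexity the loss can be exponential. In particular, the layer-wise lemma of Xiao et al., which asserts exponent 1, is false as stated. Their generalization bound is nevertheless correct. We extend it to arbitrary weight classes by showing that the loss is only logarithmic inside Dudley's integral.

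## 1 Introduction

A network can fit its adversarial training examples and still fail on adversarial test data. Following Khim and Loh (2018) and Yin et al. (2019), this gap is usually bounded by the adversarial Rademacher complexity (ARC). For DNNs, the ARC is in turn bounded by covering the weight class $\mathcal W$ of each layer. A cover is a finite set $\mathcal C$ in which every $W\in\mathcal W$ has an approximant $W'$ with $W'X\approx WX$, where $X$ is the input of the layer. Three types of cover are in use. They differ in what may depend on $X$.

**Type (I): Data-Dependent Covers.** Both $\mathcal C$ and $W'$ depend on $X$. These covers give the standard bound of Bartlett et al. (2017). They do not apply to the robust loss, where $X$ moves with the weights.

**Type (II): Weight-Space Covers.** Neither depends on $X$, so $\mathcal C$ is a cover in the spectral norm. Xiao et al. (2022) showed that such covers combine into a cover of the robust loss.

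**Type (III): Uniform Covers.** Xiao et al. (2024) proposed the intermediate notion, in which $\mathcal C$ is fixed and $W'$ may depend on $X$. Their layer-wise lemma states that these covers also combine into a cover of the robust loss, at no extra cost.

How much weaker is Type (III) than Type (II), and can an adversary exploit the difference? Table 1 summarizes our answer.

| Type | Weight class | Inputs | Worst-case adversarial log-covering number |
|---|---|---|---|
| I | convex | one dataset at a time | can be exponential in $\kappa$ (Section 4.1) |
| II | arbitrary | Euclidean ball | at most $\kappa$ (Xiao et al., 2022) |
| III | arbitrary | Euclidean ball | can be exponential in $\kappa$ (Theorem 2b) |
| III | convex | perturbation set only | can be exponential in $\kappa$ (Theorem 2c) |
| **III** | **convex** | **Euclidean ball** | $\tilde\Theta(\kappa^2)$ **(Theorems 1 and 2a)** |

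*Table 1: What a cover of one layer with log-size $\kappa$ implies, when the radius may grow by a constant factor.*

### 1.1 Main Results

The network is $f(x)=\sigma_L(W_L\cdots\sigma_1(W_1x)\cdots)$, where $\sigma_i$ is $\rho_i$-Lipschitz and $\sigma_i(0)=0$. The matrix $W_i$ ranges over a class $\mathcal W_i\subset\mathbb R^{m_i\times m_{i-1}}$ on which the spectral norm $\|\cdot\|_\sigma$ is at most $s_i$. The loss $\ell(\cdot,y)$ is $\rho$-Lipschitz with values in $[0,1]$. Each input $x$ has a nonempty compact perturbation set $\mathcal B(x)$, all of whose points have Euclidean norm at most $\tilde B$. Put

$$\tilde{\mathcal H}=\Big\{(x,y)\mapsto\max_{x'\in\mathcal B(x)}\ell(f(x'),y)\Big\},\qquad \Gamma=\tilde B\rho\prod_{i=1}^L\rho_is_i,\qquad \bar m=\max_i m_i .$$

We write $\mathcal N$ for covering numbers, $\|\cdot\|_F$ for the Frobenius norm, and $B_p^d$ for the unit $\ell_p$ ball. The letter $C$ denotes absolute constants.

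**Definition (Xiao et al., 2024).** Let $\mathcal W\subset\mathbb R^{m\times d}$, and let $\mathcal X$ be a family of matrices with $d$ rows. A finite subset $\mathcal C\subset\mathcal W$ is an *$\epsilon$-uniform cover* with respect to $\mathcal X$ if, for every $X\in\mathcal X$ and $W\in\mathcal W$, some $W'\in\mathcal C$ satisfies $\|(W-W')X\|_F\le\epsilon$. The least size of such a set is $\mathcal{UN}_{\mathcal X}(\mathcal W,\epsilon)$.

We omit $\mathcal X$ when it consists of all $X$ with $\|X\|_F\le1$. Up to scaling, this is the family for which Xiao et al. construct their covers.

**Theorem 1 (Square Law).** *Let $\mathcal W_1,\dots,\mathcal W_L$ be convex. Given $\epsilon_1,\dots,\epsilon_L>0$, put $\kappa_i=1+\ln\mathcal{UN}(\mathcal W_i,\epsilon_i)$ and $\epsilon=\Gamma\sum_i\epsilon_i/s_i$. For every $\lambda\ge4$,*

$$\ln\mathcal N(\tilde{\mathcal H},\lambda\epsilon,\|\cdot\|_\infty)\le C\ln(2\bar m)\sum_{i=1}^L\Big(\kappa_i+\frac{\kappa_i^2}{\lambda^2}\Big)\ln^2(2\kappa_i).$$

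Thus one pays either a square in the log-size or a factor $\sqrt{\kappa_i}$ in the radius. The next theorem shows that this price cannot be avoided.

**Theorem 2 (Lower Bounds).** *Let $\lambda\ge1$, $d=8n$, $\rho=3\sqrt d$ and $\epsilon_1=1/(4\lambda\rho)$. There are a sample $\mathcal S$ of size $n$ and three one-layer models, with identity activation, $\tilde B=1$ and $\mathcal W\subset\mathbb R^{(d+1)\times d}$, each of which satisfies*

$$\{0,1\}^n\subset\tilde{\mathcal H}_{|\mathcal S},\qquad \ln\mathcal N(\tilde{\mathcal H}_{|\mathcal S},\sqrt n/4,\|\cdot\|_2)\ge d/64 .$$

*The models have the following properties.*

- *(a) $\mathcal W$ is convex, the attack is an $\ell_2$ ball, and $\ln\mathcal{UN}(\mathcal W,\epsilon_1)\le\lceil12\lambda\sqrt d\rceil\ln(2d+1)$.*
- *(b) $\mathcal W$ is finite, the attack is an $\ell_2$ ball, and $\ln\mathcal{UN}(\mathcal W,\epsilon_1)\le\lceil144\lambda^2\rceil\ln(2d+1)$.*
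- *(c) $\mathcal W$ is convex, the attack is an $\ell_\infty$ ball, and $\ln\mathcal{UN}_{\mathcal B(X)}(\mathcal W,\sqrt n\,\epsilon_1)\le\lceil144\lambda^2\rceil\ln(2d+1)$. Here $\mathcal B(X)$ is the set of perturbed data matrices.*

In the notation of Theorem 1, model (a) has $\lambda\epsilon=1/4$ and log-covering number $\Omega(\kappa_1^2/(\lambda^2\ln^2d))$. So the exponent 2 and the dependence on $\lambda$ are both optimal up to logarithms.

When uniform covers are available at all scales, neither the square nor convexity is needed.

**Theorem 3 (All Scales).** *Let $\mathcal W_1,\dots,\mathcal W_L$ be arbitrary classes, and let $a_i>0$ satisfy $\ln\mathcal{UN}(\mathcal W_i,r)\le a_i^2/r^2$ for all $r>0$. With probability at least $1-\delta$ over an i.i.d. sample $\mathcal S$ of size $n$ from $\mathcal D$, every $\tilde h\in\tilde{\mathcal H}$ satisfies*

$$\mathbb E_{\mathcal D}\tilde h-\mathbb E_{\mathcal S}\tilde h\le\tilde{\mathcal O}\bigg(\frac{\Gamma}{\sqrt n}\Big(\sum_{i=1}^L\frac{a_i^{2/3}}{s_i^{2/3}}\Big)^{3/2}\bigg)+C\sqrt{\frac{\ln(2/\delta)}n},$$

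*where $\tilde{\mathcal O}$ hides the factor $C\sqrt{\ln(2\bar m)}\,\ln(2n)\ln(2+nL\Gamma)$.*

### 1.2 Technical Overview

By the minimax theorem, a uniform cover is the same as a way of rounding each $W$ to a random member of $\mathcal C$, with small mean-square error on every fixed input. Averaging independent roundings gives a weight-space cover, as in Maurey's lemma. The cost depends on the norm of the rounding error, and this norm can be enormous even if the error is small in every fixed direction.

Convexity limits this effect. Our main lemma says that an $\epsilon$-uniform cover of a convex set of vectors is itself a Euclidean cover of radius $C\epsilon\sqrt\kappa$. To prove it, we start at the point farthest from $\mathcal C$ and take short steps toward suitably chosen members of $\mathcal C$. Convexity keeps the walk inside the set. The steps can be made nearly orthogonal to each other, and multiplicative weights keep their sum nearly orthogonal to the direction of every member of $\mathcal C$. If the initial distance is too large, the walk therefore ends even farther from $\mathcal C$.

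The lemma yields a second rounding, with smaller variance but larger bias. We cancel the extra bias by a telescoping sum of $\mathcal O(\ln\kappa)$ terms. An average of $\tilde{\mathcal O}(\kappa)$ samples then suffices. Each sample has description length $\mathcal O(\kappa)$, which gives the square.

## 2 Uniform Covers and the Main Challenge in Adversarial Settings

### 2.1 Preliminaries

**Covering Numbers.** Covers are required to lie in the set they cover. A set contained in $N$ balls of radius $r$ with arbitrary centers has covering number at most $N$ at radius $2r$.

**Lemma 4 (cf. Xiao et al., 2022).** *For all $r_1,\dots,r_L>0$,*

$$\ln\mathcal N\Big(\tilde{\mathcal H},\Gamma\sum_i r_i/s_i,\|\cdot\|_\infty\Big)\le\sum_i\ln\mathcal N(\mathcal W_i,r_i,\|\cdot\|_\sigma).$$

*Proof.* Replace the matrices by their approximants one at a time. The $i$th replacement changes $\ell(f(x'),y)$ by at most $\Gamma r_i/s_i$ whenever $\|x'\|_2\le\tilde B$. The same bound then holds for the maximum over $\mathcal B(x)$. ∎

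**Random Matrices.** For a random $m\times d$ matrix $V$, put

$$\nu(V)=\max\big\{\|\mathbb EV^\top V\|_\sigma,\|\mathbb EVV^\top\|_\sigma\big\}^{1/2},\qquad\Lambda=\ln(1+2\min\{d,m\}).$$

The quantity $\nu(V)$ is the supremum of the $L_2$ norms of $Vx$ and $V^\top u$ over unit vectors $x,u$. Hence it obeys the triangle inequality, and

$$\nu(V-\mathbb EV)\le\nu(V)\le(\mathbb E\|V\|_\sigma^2)^{1/2}.$$

For independent centered matrices, $\nu(\sum_iV_i)^2\le\sum_i\nu(V_i)^2$.

**Lemma 5 (Matrix Bernstein; Tropp, 2015, Section 7.3).** *If the $V_i$ are independent and centered, with $\|V_i\|_\sigma\le b$, then*

$$\mathbb E\Big\|\sum_iV_i\Big\|_\sigma\le C\Big(\sqrt\Lambda\,\nu\Big(\sum_iV_i\Big)+\Lambda b\Big).$$

This is the intrinsic-dimension form of the inequality. The two variance matrices have equal traces, so the intrinsic dimension is at most $2\min\{d,m\}$.

### 2.2 Uniform Covers as Random Roundings

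**Lemma 6 (Random Rounding).** *A finite set $\mathcal C\subset\mathcal W$ is an $\epsilon$-uniform cover if and only if every $W\in\mathcal W$ admits a random $Z\in\mathcal C$ with*

$$\mathbb E(Z-W)^\top(Z-W)\preceq\epsilon^2I_d.\tag{1}$$

*Any such $Z$ satisfies $\|\mathbb EZ-W\|_\sigma\le\epsilon$.*

*Proof.* The matrix $A=XX^\top$ ranges over all positive semidefinite matrices of trace at most 1. By the minimax theorem,

$$\max_A\min_{W'\in\mathcal C}\operatorname{tr}\big[(W'-W)^\top(W'-W)A\big]=\min_Z\big\|\mathbb E(Z-W)^\top(Z-W)\big\|_\sigma .$$

This is the equivalence. The last claim follows from Jensen's inequality. ∎

For the entrywise $\ell_1$ ball of radius $a$, Xiao et al. (2024) bound $\ln\mathcal{UN}$ by $\lceil a^2/\epsilon^2\rceil\ln(2dm)$. Rounding the entries with negative correlation lowers the exponent of $1/\epsilon$. The proof is in Appendix A.1.

**Lemma 7.** *For $\mathcal W=\{W\in\mathbb R^{m\times d}:\|W\|_1\le a\}$, we have $\ln\mathcal{UN}(\mathcal W,\epsilon)\le\lceil a\sqrt m/\epsilon\rceil\ln(2dm+1)$.*

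**Remark.** Allowing $X$ any number of columns costs little. Suppose that $\mathcal C$ is $\epsilon$-uniform only over the unit Frobenius ball of matrices with $n\ge C\ln(2|\mathcal C|)$ columns. Fix $W$ and a general $X$. By Johnson–Lindenstrauss concentration, right multiplication by some matrix with $n$ columns preserves the Frobenius norms of $X$ and of all $(W-W')X$ within a factor $\sqrt2$. Hence $\mathcal C$ is a $2\epsilon$-uniform cover.

### 2.3 Main Challenge: The Order of Quantifiers

For one layer with identity activation, the lemma "Covering of Adversarial Function Classes" of Xiao et al. (2024) reads

$$\ln\mathcal N(\tilde{\mathcal H}_{|\mathcal S},\rho r,\|\cdot\|_2)\le\ln\mathcal{UN}_{\mathcal B(X)}(\mathcal W,r).\tag{2}$$

Its proof compares $W$ and $W'$ at an intermediate adversarial example, which depends on both matrices. The definition, however, supplies $W'$ only after the input has been fixed. Requiring one $W'$ for all inputs would remove this circularity, but on the Euclidean ball it would turn the definition into that of a weight-space cover.

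With the definition as given, (2) is false. Since $\mathcal{UN}_{\mathcal B(X)}(\mathcal W,\sqrt n\,\epsilon_1)\le\mathcal{UN}(\mathcal W,\epsilon_1)$ when $\tilde B=1$, each model in Theorem 2 violates it for large $d$. Enlarging the radius on the left by a constant factor $\lambda$ does not help.

### 2.4 Proof of Theorem 2

By Hoeffding's inequality, at most a fraction $e^{-d/8}$ of $\{\pm d^{-1/2}\}^d$ has inner product greater than $1/2$ with a given unit vector. Since $e^{d/8}\ge2^n$, a greedy choice gives vectors $u_\omega\in\{\pm d^{-1/2}\}^d$, indexed by $\omega\in\{0,1\}^n$, with pairwise inner products at most $1/2$. Put $K_y=\{u_\omega:\omega_y=1\}$ for $y\in[n]$.

Let $\mathcal S=\{(0,y):y\in[n]\}$. Take $\mathcal B(0)=B_2^d$ in (a) and (b), and $\mathcal B(0)=d^{-1/2}B_\infty^d$ in (c). Given a set $\mathcal V$ with $\{\pm1/d\}^d\subset\mathcal V\subset B_2^d$, define

$$\mathcal W=\bigg\{\begin{pmatrix}I_d\\ w^\top\end{pmatrix}:w\in\mathcal V\bigg\},\qquad\ell\big((z,\zeta),y\big)=\phi\Big(2\sqrt d\,\big(\zeta-\operatorname{dist}(z,K_y)\big)-1\Big),$$

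where $\phi$ clips to $[0,1]$. The loss is $3\sqrt d$-Lipschitz. Since $\|w\|_2\le1$ and $K_y\subset\mathcal B(0)$,

$$\max_{x'\in\mathcal B(0)}\big[\langle w,x'\rangle-\operatorname{dist}(x',K_y)\big]=\max_{u\in K_y}\langle w,u\rangle .$$

For $w=u_\omega/\sqrt d$, this equals $1/\sqrt d$ if $\omega_y=1$ and is at most $1/(2\sqrt d)$ otherwise. The robust loss at $(0,y)$ is therefore $\omega_y$, and $\{0,1\}^n\subset\tilde{\mathcal H}_{|\mathcal S}$.

Two points of $\{0,1\}^n$ in a ball of radius $\sqrt n/4$ differ in at most $n/4$ coordinates. By Hoeffding's inequality, such a ball holds at most a fraction $e^{-n/8}$ of the cube. This gives the lower bound $n/8=d/64$.

The identity block cancels in differences, so it remains to cover $\mathcal V$. For (a), take $\mathcal V=B_1^d$ and apply Lemma 7 with $m=1$.

For (b) and (c), let $t=\lceil144\lambda^2\rceil$, so that $1/(td)\le\epsilon_1^2$. Let $\mathcal G\subset B_1^d$ be the set of averages of $t$ elements of $\{0,\pm e_1,\dots,\pm e_d\}$. Then $|\mathcal G|\le(2d+1)^t$. Given $w\in B_1^d$, draw $\operatorname{sign}(w_j)e_j$ with probability $|w_j|$, and $0$ with the remaining probability. The average $Z\in\mathcal G$ of $t$ independent draws satisfies

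$$\mathbb E\langle Z-w,x\rangle^2\le\frac1t\sum_j|w_j|x_j^2.\tag{3}$$

For (b), take $\mathcal V=\{\pm1/d\}^d\cup\mathcal G$. The points of $\mathcal G$ cover themselves. For the other points, (3) is at most $\epsilon_1^2\|x\|_2^2$, and Lemma 6 applies.

For (c), take $\mathcal V=B_1^d$. Now (3) is at most $\epsilon_1^2$ for every $x\in\mathcal B(0)$. Summing over the $n$ columns of a perturbed data matrix shows that some value of $Z$ has error at most $\sqrt n\,\epsilon_1$. ∎

## 3 Covering Number of Convex Weight Classes

Theorem 1 follows from Lemma 4, with $r_i=\lambda\epsilon_i$, and the following statement about one layer.

**Theorem 8.** *Let $\mathcal W\subset\mathbb R^{m\times d}$ be bounded and convex, and put $\kappa=1+\ln\mathcal{UN}(\mathcal W,\epsilon)$. For every $\lambda\ge4$,*

$$\ln\mathcal N(\mathcal W,\lambda\epsilon,\|\cdot\|_\sigma)\le C\Lambda\Big(\kappa+\frac{\kappa^2}{\lambda^2}\Big)\ln^2(2\kappa).$$

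For $m=1$ the bound does not depend on the dimension. For general $m$, the factor $\Lambda$ is necessary (Section 4.1).

### 3.1 The Covering Radius of a Uniform Cover

**Lemma 9 (Covering Radius).** *Let $K$ be a convex subset of a finite-dimensional Euclidean space, and let $\mathcal C\subset K$ be finite. Suppose that every $w\in K$ admits a random $Z\in\mathcal C$ with $\mathbb E\langle Z-w,x\rangle^2\le\|x\|^2$ for all $x$. Then every point of $K$ lies within distance $C\sqrt{1+\ln|\mathcal C|}$ of $\mathcal C$.*

The bound is sharp up to the constant. For $K=[-1,1]^d$ and $\mathcal C=\{\pm1\}^d$, independent unbiased rounding satisfies the hypothesis, and the origin is at distance $\sqrt d$.

### 3.2 Proof of Theorem 8

Rescale so that $\epsilon=1$, and let $\mathcal C$ be a smallest 1-uniform cover. Lemmas 10 and 11 are stated in this setting.

**Step (I): Two Roundings.** Condition (1) controls only one of the two variance matrices. Lemma 9 lets us control both.

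**Lemma 10 (Two-Sided Rounding).** *There is $\tau\in[1,C\sqrt\kappa]$ such that every $W\in\mathcal W$ admits a random $Z\in\mathcal C$ with $\nu(Z-W)\le\tau$.*

This rounding may have bias as large as $\tau$. The rounding of Lemma 6 has bias at most 1, but for its size we have only the following estimate, proved in Appendix A.2.

**Lemma 11.** *If $W\in\mathcal W$ and $Z\in\mathcal C$ satisfy (1), then $(\mathbb E\|Z-W\|_\sigma^2)^{1/2}\le31\kappa$.*

**Step (II): Cancelling the Bias.** Fix $W\in\mathcal W$. Let $Z_0$ satisfy (1), and put $M=\mathbb EZ_0$. Then $\|M-W\|_\sigma\le1$. By Lemma 11, $M$ lies within spectral distance $32\kappa$ of $\mathcal C$.

Let $J=\lceil2\log_2(31\kappa)\rceil$. For $j=1,\dots,J$, let $\bar Z_j$ be the average of two independent copies of $Z_{j-1}$. By convexity, $\bar Z_j\in\mathcal W$. Conditionally on $\bar Z_j$, let $Z_j\in\mathcal C$ be its rounding from Lemma 10, and put $E_j=\bar Z_j-Z_j$. Then

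$$\nu(E_j)\le\tau,\qquad\mathbb EZ_{j-1}=\mathbb EZ_j+\mathbb EE_j .$$

The numbers $v_j=\nu(Z_j-\mathbb EZ_j)$ satisfy $v_0\le31\kappa$ and $v_j\le v_{j-1}/\sqrt2+\tau$. Hence $v_J\le1+\tau/(1-2^{-1/2})\le5\tau$.

Let $I$ be uniform on $[J]$ and independent of everything else, and put $Y=Z_J+JE_I$. Then

$$\mathbb EY=M,\qquad\nu(Y-\mathbb EY)\le v:=(5+J)\tau\le C\sqrt\kappa\ln(2\kappa).$$

Each value of $Y$ is a fixed linear combination of four members of $\mathcal C$. So $Y$ takes values in a set $\mathcal E$ that does not depend on $W$ and has $\ln|\mathcal E|\le4\kappa$.

**Step (III): Sparsification.** We use a form of Maurey's lemma that needs only second moments. It is proved in Appendix A.3.

**Lemma 12.** *Let $\mathcal E\subset\mathbb R^{m\times d}$ be finite. Let $\mathcal M$ be the set of means of random matrices $Y\in\mathcal E$ with $\nu(Y-\mathbb EY)\le v$. The part of $\mathcal M$ inside any spectral ball of radius $R$ is contained in $N$ spectral balls of radius $r_0$, where*

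$$\ln N\le C\Lambda\Big(\frac{v^2}{r_0^2}+\ln\Big(2+\frac R{r_0}\Big)\Big)\ln|\mathcal E| .$$

Apply Lemma 12 around each member of $\mathcal C$, with $R=32\kappa$ and $r_0=\lambda/4\ge1$. Then $\mathcal W$ is contained in balls of radius $1+\lambda/4\le\lambda/2$, and the logarithm of their number is at most

$$\kappa+C\Lambda\Big(\frac{\kappa\ln^2(2\kappa)}{\lambda^2}+\ln(2+32\kappa)\Big)\kappa .$$

Moving the centers into $\mathcal W$ doubles the radius and proves Theorem 8. ∎

### 3.3 Proof of Lemma 9

The hypothesis implies that, for every $w\in K$ and $A\succeq0$,

$$\min_{z\in\mathcal C}\langle z-w,A(z-w)\rangle\le\operatorname{tr}A.\tag{4}$$

This property passes to the closure of $K$, and the choice $A=I$ shows that $K$ is bounded. We may thus assume that $K$ is compact. Let $R=\max_{w\in K}\operatorname{dist}(w,\mathcal C)$, and translate so that the maximum is attained at $0$. Write $\hat z=z/\|z\|$, with $\hat0=0$.

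Put $\kappa=1+\ln|\mathcal C|$ and $T=\lceil3200\kappa\rceil$. Suppose for a contradiction that $R\ge640\sqrt T$. Set

$$\eta=\frac4R,\qquad\alpha=\frac R{4\sqrt T},\qquad\theta=\sqrt{2\kappa},$$

so that $\eta\sqrt T\le1/160$.

**The Walk.** For $t=0,\dots,T$, we construct orthonormal vectors $e_1,\dots,e_t$ and a vector $b_t$ in their span. With

$$p_t(z)=\prod_{i\le t}\big(1+\theta|\langle e_i,\hat z\rangle|\big),\qquad\Phi_t=\sum_{z\in\mathcal C}p_t(z),$$

they will satisfy

$$w_t:=\alpha(e_1+\dots+e_t+b_t)\in K,\qquad\|b_t\|^2\le9\eta^2Tt,\qquad\Phi_t\le|\mathcal C|(1+\theta\eta)^t.\tag{5}$$

For $t=0$ take $b_0=0$. Assume (5) for some $t<T$. Then $\|b_t\|\le3\eta T\le\sqrt T$, so $\|w_t\|\le R/2$. Let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_t$, and put $Q=I-P$. Apply (4) at $w_t$ to

$$A=\frac PT+\hat b_t\hat b_t^\top+\sum_{z\in\mathcal C}\frac{p_t(z)}{\Phi_t}\,Q\hat z\hat z^\top Q,$$

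whose trace is at most 3. Using Cauchy–Schwarz for the last term, we obtain $\xi$ with $w_t+\xi\in\mathcal C$ and

$$\|P\xi\|^2\le3T,\qquad|\langle\xi,b_t\rangle|\le\sqrt3\,\|b_t\|,\qquad\sum_z\frac{p_t(z)}{\Phi_t}|\langle Q\xi,\hat z\rangle|\le\sqrt3 .$$

Every member of $\mathcal C$ has norm at least $R$, so $\|\xi\|\ge R/2$. Thus $q=\|Q\xi\|$ satisfies $q^2\ge R^2/4-3T\ge3R^2/16$. In particular, $\sqrt3/q\le\eta$ and $\alpha\le q$. Define

$$e_{t+1}=Q\xi/q,\qquad b_{t+1}=b_t+P\xi/q .$$

The point $w_{t+1}=w_t+(\alpha/q)\xi$ lies on the segment from $w_t$ to a member of $\mathcal C$, so it belongs to $K$. Moreover,

$$\|b_{t+1}\|^2\le\|b_t\|^2+2\eta\|b_t\|+\eta^2T\le\|b_t\|^2+7\eta^2T,\qquad\Phi_{t+1}\le(1+\theta\eta)\Phi_t .$$

This proves (5) for $t+1$.

**The Endpoint.** Fix $z\in\mathcal C$. By Bessel's inequality and $\ln(1+x)\ge x-x^2/2$ for $x\ge0$,

$$\theta\sum_{i\le T}|\langle e_i,\hat z\rangle|-\frac{\theta^2}2\le\ln p_T(z)\le\ln\Phi_T\le\kappa+\theta\eta T .$$

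Hence $\sum_i|\langle e_i,\hat z\rangle|\le\sqrt{2\kappa}+\eta T$. Since $\|b_T\|\le3\eta T$,

$$\langle w_T,\hat z\rangle\le\alpha\big(\sqrt{2\kappa}+4\eta T\big)\le\frac R{80},\qquad\|w_T\|\ge\alpha\big(\sqrt T-3\eta T\big)\ge\frac R5 .$$

Using $\|z\|\ge R$, we conclude that

$$\|w_T-z\|^2\ge\|z\|^2-\frac{R\|z\|}{40}+\frac{R^2}{25}\ge R^2\Big(1-\frac1{40}+\frac1{25}\Big)>R^2 .$$

This holds for every $z\in\mathcal C$, contradicting the definition of $R$. Therefore $R<640\sqrt T\le C\sqrt\kappa$. ∎

### 3.4 Proof of Lemma 10

Fix positive semidefinite $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{m\times m}$ with $\operatorname{tr}A+\operatorname{tr}B\le1$. Consider the linear map $\Psi(V)=(VA^{1/2},B^{1/2}V)$ into pairs of matrices, with the Frobenius inner product. Let $\xi=Z-W$ satisfy (1). For any pair $(G,H)$,

$$|\langle\Psi(\xi),(G,H)\rangle|\le\|\xi A^{1/2}\|_F\|G\|_F+\sqrt{\operatorname{tr}B}\,\|\xi H^\top\|_F .$$

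By (1), the $L_2$ norm of the right side is at most

$$\sqrt{\operatorname{tr}A}\,\|G\|_F+\sqrt{\operatorname{tr}B}\,\|H\|_F\le\|(G,H)\| .$$

So Lemma 9 applies to $\Psi(\mathcal C)\subset\Psi(\mathcal W)$. For every $W$, it gives $W'\in\mathcal C$ with

$$\operatorname{tr}\big[(W'-W)^\top(W'-W)A\big]+\operatorname{tr}\big[(W'-W)(W'-W)^\top B\big]\le C\kappa .$$

The left side is linear in $(A,B)$. By the minimax theorem, one random $Z\in\mathcal C$ satisfies this bound in expectation for all $(A,B)$. That is, $\nu(Z-W)^2\le C\kappa$. ∎

## 4 Adversarially Robust Generalization

**One Scale.** Apply Hoeffding's inequality and a union bound to the cover in Theorem 1, with $\lambda=4$. For convex weight classes, with probability at least $1-\delta$, every $\tilde h\in\tilde{\mathcal H}$ satisfies

$$\mathbb E_{\mathcal D}\tilde h-\mathbb E_{\mathcal S}\tilde h\le8\epsilon+\tilde{\mathcal O}\bigg(\sqrt{\frac{\sum_i\kappa_i^2}n}\bigg)+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

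The square is needed here too. In Theorem 2(a) take $\lambda=8$, so that $8\epsilon=1/4$, and let $\mathcal D$ be uniform on the $d/8$ examples. For every training set of size at most $d/16$, some network has robust training loss 0 and robust risk at least $1/2$. Bringing the gap below $1/2$ for all networks thus takes $\Omega(\kappa_1^2/\ln^2d)$ examples.

**All Scales.** The next theorem compares the two kinds of cover without assuming convexity.

**Theorem 13.** *For every bounded $\mathcal W\subset\mathbb R^{m\times d}$ and $\epsilon>0$,*

$$\epsilon\sqrt{\ln\mathcal N(\mathcal W,6\epsilon,\|\cdot\|_\sigma)}\le C\sqrt\Lambda\int_\epsilon^\infty\sqrt{\ln\mathcal{UN}(\mathcal W,r)}\,dr .$$

*Proof.* For $j\ge1$, let $r_j=2^j\epsilon$ and let $\mathcal C_j$ be a smallest $r_j$-uniform cover. Put $u_j=\ln|\mathcal C_j|$, and let $J$ be the first index with $u_J=0$. The sum $S=\sum_{j<J}r_j\sqrt{u_j}$ is at most twice the integral.

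By Lemma 6, every point of $\mathcal W$ is within $r_j$ of $\operatorname{conv}\mathcal C_j$. Since $\mathcal C_j\subset\mathcal W$, each member of $\mathcal C_j$ is a point of $\operatorname{conv}\mathcal C_{j+1}$ plus a residual of spectral norm at most $2r_j$. Let $\mathcal E_j$ consist of one such residual for each member. Iterating,

$$\operatorname{conv}\mathcal C_1\subset\mathcal C_J+\sum_{j<J}\operatorname{conv}\mathcal E_j .$$

Take a point of the right side. Replace its component in $\operatorname{conv}\mathcal E_j$ by an unbiased average of

$$t_j=\bigg\lceil\frac{A\Lambda r_jS}{\epsilon^2\sqrt{u_j}}\bigg\rceil$$

independent samples from $\mathcal E_j$, where $A\ge1$ is a constant. The expression inside the ceiling is at least $A\Lambda r_j^2/\epsilon^2\ge1$.

The total error is a sum of independent centered matrices. Each has norm at most $\max_j4r_j/t_j\le2\epsilon/(A\Lambda)$, and the sum has $\nu^2\le\sum_j4r_j^2/t_j\le4\epsilon^2/(A\Lambda)$. By Lemma 5, some outcome has error at most $\epsilon$ if $A$ is large enough.

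So $\mathcal W$ is contained in at most $\exp(\sum_jt_ju_j)\le\exp(2A\Lambda S^2/\epsilon^2)$ balls of radius $3\epsilon$. ∎

**Proof of Theorem 3.** We have $\mathcal{UN}(\mathcal W_i,r)=1$ for $r\ge2s_i$. Theorem 13 therefore gives

$$\ln\mathcal N(\mathcal W_i,r,\|\cdot\|_\sigma)\le C\ln(2\bar m)\,\frac{a_i^2}{r^2}\ln^2\Big(2+\frac{s_i}r\Big).$$

Put $q_i=(a_i/s_i)^{2/3}$ and $Q=\sum_iq_i$. Lemma 4, with $r_i=\frac{\epsilon s_i}{2\Gamma}\big(\frac{q_i}Q+\frac1L\big)$, yields

$$\ln\mathcal N(\tilde{\mathcal H},\epsilon,\|\cdot\|_\infty)\le C\ln(2\bar m)\,\frac{\Gamma^2Q^3}{\epsilon^2}\ln^2\Big(2+\frac{L\Gamma}\epsilon\Big).$$

By Dudley's integral (see Bartlett et al., 2017), the ARC is at most

$$\frac4n+\frac{12}{\sqrt n}\int_{1/n}^1\sqrt{\ln\mathcal N(\tilde{\mathcal H},\epsilon,\|\cdot\|_\infty)}\,d\epsilon .$$

With probability at least $1-\delta$, the gap is at most twice the ARC plus $3\sqrt{\ln(2/\delta)/(2n)}$ (Yin et al., 2019). Substituting the covering bound proves the theorem. ∎

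### 4.1 Comparison with Existing Bounds

**The $\ell_1$ Bound.** The main generalization bound of Xiao et al. (2024) survives the failure of (2). For the class $\{W:\|W\|_1\le a,\ \|W\|_\sigma\le s\}$, Maurey's lemma can be applied to $W$ itself in the Frobenius norm. This gives a weight-space cover of radius $r$ and log-size at most $5a^2\ln(2dm+1)/r^2$, after which Lemma 4 suffices. That repair uses the special form of the class. Theorem 3 shows that the estimate on $\mathcal{UN}$ alone is enough, for any class.

**Direct Sparsification.** Applying the matrix form of Maurey's lemma to $\operatorname{conv}\mathcal C$ gives a log-covering number of order $\Lambda\kappa s^2/\epsilon^2$. This grows without bound as $\epsilon/s\to0$, even relative to $\kappa$. Lemmas 11 and 12 alone remove the diameter but give $\Lambda\kappa^3$. The optimal exponent comes from Lemma 9.

**Data-Dependent Covers.** The square law has no analogue for Type (I). Take $\mathcal V=d^{-1/2}B_2^d$ in Section 2.4. Lemma 3.2 of Bartlett et al. (2017) gives, for each $X$ with $\|X\|_F\le1$, a cover of radius $\epsilon_1$ and log-size $\mathcal O(\lambda^2\ln d)$. The adversarial log-covering number is still at least $d/64$.

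**Dependence on Width.** The factor $\Lambda$ in Theorem 8 cannot be replaced by a smaller power of $\Lambda$. For $w\in B_1^D$, let $W_w$ be the diagonal matrix with entries $\langle w,z\rangle$, $z\in\{\pm1\}^D$. These matrices form a convex class $\mathcal W$ with $\Lambda=\Theta(D)$. Since $\|W_w-W_{w'}\|_\sigma=\|w-w'\|_1$, comparing volumes gives $\ln\mathcal N(\mathcal W,1/2,\|\cdot\|_\sigma)\ge D\ln2$. On the other hand, (3) with $t=64$ and Lemma 6 give $\ln\mathcal{UN}(\mathcal W,1/8)\le64\ln(2D+1)$.

## 5 Related Work

**Adversarial Rademacher Complexity.** Besides the works above, Awasthi et al. (2020) bounded the ARC of two-layer networks, and Mustafa et al. (2022) treated DNNs by covering the perturbation set. We know of no earlier general bound on weight-space covering numbers in terms of uniform covering numbers.

**Distribution-Independent Covers.** For Boolean classes, covers that work for every distribution appear in private learning (Beimel et al., 2013). Feldman and Xiao (2015) related them to one-way communication by a minimax argument, of which Lemma 6 is the matrix analogue. Andoni et al. (2023) studied the communication complexity of inner products. Ordentlich and Polyanskiy (2024) pointed out that randomized quantizers can preserve inner products far better than nets. Theorem 8 limits this advantage when the codewords must lie in the convex set being quantized.

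**Convex Geometry.** Krieg et al. (2024) bounded the gain from randomization on convex sets when linear measurements are counted, rather than bits. Milman and Szarek (2000) studied convex hulls of few points that are also covered by few Euclidean balls. This is the situation produced by Lemma 9, and their geometric lemma is the closest precedent for Steps (II) and (III).

**Techniques.** Sparsification by sampling is due to Maurey (Pisier, 1981). Its use across scales follows work on the entropy of convex hulls (Carl et al., 1999). The product weights in Lemma 9 follow Cesa-Bianchi et al. (2007). Lemma 7 uses the dependent rounding of Deville and Tillé (1998) and Srinivasan (2001). Lemma 11 uses the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001), and Lemma 12 truncates the spectrum in the manner of Minsker (2018).

## 6 Conclusion

For convex weight classes, turning a uniform cover into an adversarial cover squares its log-size, up to logarithms, and an $\ell_2$ adversary can force this loss. Without convexity, the loss at one scale can be exponential, yet the loss in Dudley's integral is only logarithmic. We have not determined the exact power of $\ln\kappa$ in Theorem 8. We also do not know whether a uniform cover of a convex class of matrices is itself a spectral-norm cover of radius $\tilde{\mathcal O}(\epsilon\sqrt\kappa)$. Lemma 9 proves this for $m=1$, and Lemma 11 gives radius $31\kappa\epsilon$ in general.

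## Appendix A. Proofs of the Technical Results

### A.1 Proof of Lemma 7

Rescale so that $a=1$, and put $t=\lceil\sqrt m/\epsilon\rceil$. Let $\mathcal C$ consist of the matrices in $\mathcal W$ with entries in $t^{-1}\mathbb Z$. Then $|\mathcal C|\le(2dm+1)^t$.

Given $W$, list the numbers $t|W_{ij}|$ and $t(1-\|W\|_1)$ in a vector $p$. Its coordinates sum to the integer $t$. As long as some coordinate is fractional, there are two fractional coordinates $i,j$. Add $\beta(e_i-e_j)$ to the vector, where $\beta$ has mean zero and takes two values: the positive and the negative value closest to zero at which one of the two coordinates becomes an integer.

The process stops after finitely many steps at a nonnegative integer vector $P$ with sum $t$. It satisfies $\mathbb EP=p$ and $P_i\in\{\lfloor p_i\rfloor,\lceil p_i\rceil\}$. Martingale increments are uncorrelated, so the covariance of $P$ has the form

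$$\Sigma=\sum_{i<j}\gamma_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad\gamma_{ij}\ge0 .$$

Since $(x_i-x_j)^2\le2x_i^2+2x_j^2$, we get $\Sigma\preceq2\operatorname{diag}(\Sigma)\preceq I$.

Drop the last coordinate, restore the signs and divide by $t$. The resulting $Z\in\mathcal C$ satisfies $\mathbb E\langle Z-W,G\rangle^2\le\|G\|_F^2/t^2$ for every matrix $G$. Summing over the $m$ rows gives $\mathbb E\|(Z-W)x\|_2^2\le m\|x\|_2^2/t^2$, which implies (1). ∎

### A.2 Proof of Lemma 11

Let $\mathcal K$ be the closure of $\mathcal W-\mathcal W$. It is compact, convex and symmetric. Call $\varphi(V)=u^\top Vx$ a *test* if $u$ and $x$ are unit vectors. Put $D_0=1$ and

$$D_j=\max\big|\det\big(\varphi_a(V_b)\big)_{a,b\le j}\big|,$$

where the maximum is over tests $\varphi_1,\dots,\varphi_j$ and matrices $V_1,\dots,V_j\in\mathcal K$.

Fix maximizers, write $\varphi_a(V)=u_a^\top Vx_a$, and put $\Psi=(\varphi_1,\dots,\varphi_j)$. The set $\Psi(\mathcal K)$ contains the absolute convex hull of the vectors $\Psi(V_b)$, which has volume $D_j\operatorname{vol}(B_1^j)$. Now apply the uniform cover to $X=[x_1,\dots,x_j]/\sqrt j$. Every $W$ has an approximant $W'$ with

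$$\|\Psi(W-W')\|_1\le j\,\|(W-W')X\|_F\le j .$$

Hence $|\mathcal C|^2$ translates of $2jB_1^j$ cover $\Psi(\mathcal K)$, and $D_j\le|\mathcal C|^2(2j)^j$.

For $j_0=\lceil\kappa\rceil$, this gives $D_{j_0}\le(2e^2j_0)^{j_0}\le(30\kappa)^{j_0}$. So there is a first $j<j_0$ with $D_{j+1}\le30\kappa D_j$. It satisfies $j\le\kappa$ and $D_j>0$.

Let $F=(\varphi_a(V_b))$ attain $D_j$, with $\Psi$ as above. Given a test $\varphi$ and $V\in\mathcal K$, put $g=(\varphi(V_b))_{b\le j}$. Adjoining $\varphi$ and $V$ to $F$ and taking the Schur complement gives

$$|\varphi(V)-g^\top F^{-1}\Psi(V)|\le D_{j+1}/D_j\le30\kappa .$$

By Cramer's rule and the maximality of $|\det F|$, the entries of $g^\top F^{-1}$ lie in $[-1,1]$. If $j=0$, this term is absent. Maximizing over $\varphi$,

$$\|V\|_\sigma\le30\kappa+\sum_{a\le j}|\varphi_a(V)|\qquad\text{for all }V\in\mathcal K .$$

Take $V=Z-W$. By (1), each $\varphi_a(V)$ has $L_2$ norm at most 1, so $\|V\|_\sigma$ has $L_2$ norm at most $31\kappa$. ∎

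### A.3 Proof of Lemma 12

We first cover the part of $\mathcal M$ in a ball of radius $2r$, with center $M_0$, by balls of radius $r$. Put $s=v+2r$ and $\theta=2s^2/r$. Let $Y\in\mathcal E$ satisfy $\nu(Y-\mathbb EY)\le v$ and have its mean in this ball. Then $V=Y-M_0$ satisfies $\nu(V)\le s$.

Write a singular value decomposition $V=\sum_i\mu_iu_ix_i^\top$, and let $V^\theta$ keep only the terms with $\mu_i\le\theta$. For unit vectors $u,x$,

$$|u^\top(V-V^\theta)x|\le\frac1\theta\sum_i\mu_i^2\,|\langle u,u_i\rangle\langle x,x_i\rangle|\le\frac1\theta\|V^\top u\|_2\|Vx\|_2 .$$

Taking expectations and using Cauchy–Schwarz gives $\|\mathbb EV-\mathbb EV^\theta\|_\sigma\le s^2/\theta=r/2$.

We also have $\nu(V^\theta)\le s$ and $\|V^\theta\|_\sigma\le\theta$. By Lemma 5, the average of $t$ independent copies of $V^\theta$ has expected distance at most

$$C\Big(s\sqrt{\Lambda/t}+2\theta\Lambda/t\Big)$$

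from $\mathbb EV^\theta$. This is at most $r/2$ for $t=\lceil A\Lambda s^2/r^2\rceil$, with $A$ a large enough constant. Hence $\mathbb EY$ is within $r$ of $M_0$ plus some such average. The possible values of $V^\theta$ are determined by $\mathcal E$, $M_0$ and $\theta$, so there are at most $|\mathcal E|^t$ averages in all.

Passing from radius $2r$ to radius $r$ thus adds at most $C\Lambda(v^2/r^2+1)\ln|\mathcal E|$ to the logarithm of the number of balls. Summing over $r=2^ir_0$, for $0\le i<\lceil\log_2(R/r_0)\rceil$, proves the lemma. ∎
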